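\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\SLI}{SL$_{\mathit{ii}}$}
\newcommand{\SLR}{SL$_{\approx}$}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\moves}{\mathbb{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\All}{\mathsf{A}}
\newcommand{\bind}[2]{(#1\!\blacktriangleright\!#2)}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\step}{\mathit{step}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Win}{\mathit{Win}}

\title{Strategy Logic with Regular Information\\ About the Past and the Future}
\author{Claude}
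\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategy logic with imperfect information (\SLI), a strategy sees a part of each state.
Hyper Strategy Logic (HyperSL) expresses this restriction as a relation between two executions, and it also lets a strategy depend on an entire infinite execution.
We study strategies whose information is an arbitrary $\omega$-regular, time-dependent relation between infinite plays.
This covers partial observation, the late release of hidden history, finite and infinite lookahead, and their combinations.
Our main result is that model checking strategy logic (with any quantifier alternation, but no state formulas inside path formulas) is decidable under such information, provided that all strategies share it, that it is an equivalence with perfect recall, and that it includes the agents' past actions.
The actions of the environment may stay hidden.
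There can be uncountably many information sets, and some instances are won only by non-measurable strategies.
The proof encodes the problem into games in which each cell of an infinite tape is written boundedly often, and then solves these games.
Model checking becomes undecidable if we drop transitivity, perfect recall, or the visibility of the agents' actions, or if we add one perfectly informed strategy.
\end{abstract}

\section{Introduction}

What a group of agents can achieve depends on what its members know.
Strategy logic (SL) \cite{CHP10,MMPV14} quantifies over strategies and can thus express synthesis problems and equilibria.
Its extension \SLI{} \cite{BMMRV21} attaches an observation to each strategy, and HyperSL \cite{BF24} compares several executions within one temporal formula.
Beutner and Finkbeiner \cite{BF25} translate model-checking instances between these two logics, for formulas without nested state formulas.
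One direction uses the fact that respecting an observation is a hyperproperty: plays that look alike must receive the same action.
Both logics are undecidable, and they suggest using the connection to carry decidability results from one to the other.
Their encoding raises a more basic question.
If an observation is just one particular hyperproperty, which other hyperproperties can serve as the information of a strategy without losing decidability?

\paragraph{Information About the Past}
An observation in \SLI{} delivers boundedly many bits per step.
A relation between executions has no such limit.
It can say, for example, that a log is secret until an audit, and is then disclosed in full.
Berwanger and Doyen \cite{BD20} show that such relations are strictly more expressive than observations.
The tree of information sets can have unbounded degree, so the usual subset construction does not apply.

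\paragraph{Information About the Future}
In HyperSL, an inner strategy is chosen after the outer ones, so it may depend on the whole path that they generate.
Prophecies \cite{BF22} and delay games \cite{HKT12,KZ16} provide weaker forms of foresight.
Observations of the current state provide none.

The two kinds of information can interact.
Suppose that an environment produces several hidden price feeds, and that two traders share a data service.
At any time, a trader may request an audit, which discloses the past of one feed, or a forecast, which discloses one feed up to its next reset (or forever, if there is none).
The formula
\[
\exists f_1.\,\exists f_2.\,\bind{1}{f_1}\bind{2}{f_2}
\bigwedge_{i=1,2}\big((\exists h.\,\bind{i}{h}\All\psi_i)\to\All\psi_i\big)
\]
asks for an equilibrium: a trader who could guarantee her goal $\psi_i$ by deviating already has it guaranteed.

\paragraph{The Result}
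We let the information at time $n$ be a relation $\approx_n$ between \emph{infinite} plays, given by one B\"uchi automaton for all $n$.
We require that the relations are equivalences, become finer over time, and reveal the past actions of the agents.
We prove that SL without nested state formulas is decidable when all strategies share this information (Theorem~\ref{thm:main}).
Nothing else is assumed about what is hidden, released, or foreseen.
As a special case, we obtain a decidable class of HyperSL instances in which strategies are used on several paths (Corollary~\ref{cor:hypersl}).
None of the three requirements can be dropped, and neither can the sharing of information (Theorem~\ref{thm:limits}).

The main difficulty is that a single step can reveal an infinite word, so we can neither enumerate information sets nor search for finite-state strategies.
The key observation is that a \emph{decreasing} sequence of information sets can be described by writing on a tape, using each cell only boundedly often.
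We use this to encode model checking into a perfect-information \emph{writing game} (Section~\ref{sec:enc1}).
We then encode writing games into monadic second-order logic over $\omega$-words (Section~\ref{sec:enc2}).

\section{Preliminaries}\label{sec:prelim}

For a word $x$, we write $x[l,r)$ for its factor at the positions $l\le p<r$, where $r\le\infty$.
Over $\omega$-words, monadic second-order logic (MSO) is decidable and effectively equivalent to B\"uchi automata and to deterministic parity automata (DPAs).
Over finite words, it is effectively equivalent to finite automata \cite{Thomas97}.
A sequence of priorities is \emph{accepting} if the highest priority that occurs infinitely often is even.
We use the axiom of choice.

\paragraph{Concurrent Game Structures}
We fix finitely many agents $1,2,\ldots$ and an environment, numbered $0$.
A concurrent game structure (CGS) is a tuple $\calG=(S,s_0,\moves,\kappa,L)$ with finite sets $S$ of states and $\moves$ of actions, an initial state $s_0$, a labeling $L$ of states by atomic propositions, and a transition function $\kappa:S\times\Gamma\to S$.
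Here $\Gamma$ is the set of \emph{profiles}, which assign an action to each agent and to the environment.
A \emph{play} is a word $x\in\Gamma^\omega$.
It satisfies an LTL formula if the path that it induces from $s_0$ does.

\paragraph{Information Hyperproperties}

\begin{definition}\label{def:info}
An \emph{information hyperproperty} is a family ${\approx}=(\approx_n)_{n\in\nat}$ of relations on plays, given by a B\"uchi automaton that accepts $(x,y,0^n10^\omega)$ iff $x\approx_n y$, such that for all $n$:
\begin{itemize}
\item[(E)] $\approx_n$ is an equivalence relation;
\item[(R)] $x\approx_{n+1}y$ implies $x\approx_n y$ (perfect recall);
\item[(P)] $x\approx_{n+1}y$ implies $x(n)(i)=y(n)(i)$ for every agent $i\geq1$ (public actions).
\end{itemize}
A \emph{strategy} is a family $f$ of functions $f_n:\Gamma^\omega\to\moves$ with $f_n(x)=f_n(y)$ whenever $x\approx_n y$.
\end{definition}

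The three conditions are expressible in MSO, so they can be checked.
Condition (P) says nothing about the environment.
We say that $\approx$ has \emph{no lookahead} if $x\approx_n y$ depends only on $x[0,n)$ and $y[0,n)$.
An \SLI{} observation that shows the agents' actions is of this kind.

\paragraph{\SLR}
We use the syntax of \SLI{} from \cite{BF25}, with the outcome quantifier of \cite{BMMRV21} to resolve the environment:
\[
\varphi:=\All\psi\mid\neg\varphi\mid\varphi\land\varphi\mid\exists f.\,\varphi\mid\bind{i}{f}\varphi .
\]
Here $\psi$ is an LTL formula, $f$ is a strategy variable, and $i\ge1$ is an agent.
Quantifiers range over all strategies in the sense of Definition~\ref{def:info}.
The binding $\bind{i}{f}$ updates a partial map $\Theta$ from agents to strategies, which is initially empty.
A play $x$ is an \emph{outcome} of $\Theta$ if $x(n)(i)=\Theta(i)_n(x)$ for all $n$ and all bound agents $i$.
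The formula $\All\psi$ holds if all outcomes satisfy $\psi$.
We write $(\calG,\approx)\models\varphi$ if the sentence $\varphi$ holds.
In our examples, $\approx_n$ ignores the agents' actions from step $n$ on, so binding all agents gives exactly one outcome for each behavior of the environment.
The proofs do not need this property.

\begin{theorem}\label{thm:main}
Given a CGS $\calG$, an information hyperproperty $\approx$, and an \SLR{} sentence $\varphi$, it is decidable whether $(\calG,\approx)\models\varphi$.
\end{theorem}

\begin{example}\label{ex:hats}
We adapt a well-known hat puzzle \cite{HT08}.
There is one agent, and actions are bits.
Let $x\approx_n y$ if the agent's first $n$ actions agree and the environment's sequences differ in only finitely many positions.
The agent wants her bit to equal the environment's from some point on.
She wins by fixing a representative of each class of environment sequences and playing it.
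However, her action sequence is invariant under finite changes of the environment's sequence.
If this dependence is measurable, then by the zero-one law her sequence is almost surely constant under fair coin tosses, and she almost surely loses.
\end{example}

\paragraph{Writing Games}
A \emph{writing game} has finite alphabets $\Lambda$ and $\Sigma$, a \emph{capacity} $K$, a number $T$ of turns, and an $\omega$-regular winning condition.
Eve and Adam play it with perfect information on a \emph{parameter} $u\in\Lambda^\omega$ that both know.
There is a cell for every $p\in\nat$, which holds $u(p)$ and an initially empty list of entries.

Each round $n=0,1,\ldots$ has $T$ turns, which alternate between Eve and Adam.
In a turn, the player passes or makes a \emph{write}: the player picks an interval $[l,r)$ with $l\le n<r\le\infty$ and appends an entry to each of its cells.
No cell may receive more than $K$ entries.
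An entry consists of a letter of $\Sigma$ chosen by the player, and of two flags that tell whether the cell is the first or the last of the interval.
The entry in cell $n$ also records the number of the turn.
The \emph{tape} is the $\omega$-word of the final contents of the cells, and Eve wins if it satisfies the winning condition.

The entries of cell $p$ that are not flagged as last correspond, in order, to the entries of cell $p+1$ that are not flagged as first.
An MSO formula over the tape can therefore quantify over writes and read their round, turn, interval, and letters.
We often impose further MSO-definable \emph{rules}.
They become part of the winning condition: the first player who breaks a rule loses.

\paragraph{Snapshots}
The \emph{snapshot} $\sigma_n$ is the content of the cells $0,\ldots,n-1$ at the start of round $n$.
It need not be a prefix of the tape, as later writes can reach back.
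Nevertheless, a finite automaton on snapshots suffices to evaluate the tape.

\begin{lemma}\label{lem:snap}
For every $\omega$-regular set $W$ of tapes of capacity $K$, we can construct a deterministic finite automaton that outputs a priority $\chi(\sigma)$ for each snapshot $\sigma$, such that the tape of a sequence of rounds is in $W$ iff $\chi(\sigma_1)\chi(\sigma_2)\cdots$ is accepting.
\end{lemma}
\begin{proof}
Take a DPA $\calP$ for $W$ whose priorities are below an even number $D$.
For $0\le j\le K$, let $e_j(n)$ be the length of the shortest prefix of $\sigma_n$ that contains all cells of $\sigma_n$ with at least $j$ entries.
Each $e_j$ is nondecreasing, and $e_0(n)=n$.
Take the largest $j$ with $e_j(n+1)>e_j(n)$.
Let $\chi(\sigma_{n+1})$ be $Dj$ plus the highest priority that $\calP$, run on $\sigma_{n+1}$, sees on the cells in $[e_j(n),e_j(n+1))$.
We obtain $\sigma_n$ from $\sigma_{n+1}$ by deleting the writes of round $n$ and the last cell.
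So $\chi$ is MSO-definable and is computed by a finite automaton.

Let $j^*$ be the largest number such that infinitely many cells of the tape have at least $j^*$ entries.
Then $e_{j^*}$ is unbounded, and $e_j$ is eventually constant for $j>j^*$.
For large $n$, the cell $e_{j^*}(n)-1$ has exactly $j^*$ entries on the tape, and all are already present in $\sigma_n$.
No later write covers this cell.
Since later writes contain a cell $\ge n$, none covers a cell to its left either.
Hence the prefix of $\sigma_n$ of length $e_{j^*}(n)$ is a prefix of the tape.
From some point on, the rounds in which $e_{j^*}$ grows thus report $Dj^*$ plus the maxima of consecutive blocks of the run of $\calP$ on the tape, and all other rounds report less than $Dj^*$.
\end{proof}

\section{Encoding \SLR{} Into Writing Games}\label{sec:enc1}

Fix $\calG$, $\approx$, and $\varphi$.
Let $\calN$ be the B\"uchi automaton for $\approx$, with state set $Q$.
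The \emph{information tree} has a node at level $n$ for each class of $\approx_n$, and a root above level $0$.
By (R), each class at level $n+1$ is contained in a unique class at level $n$, which is its parent.
A play \emph{lies on} a branch $U_0\supseteq U_1\supseteq\cdots$ if it belongs to every $U_n$.
Each play lies on exactly one branch, but a branch may carry many plays or none.

\paragraph{Describing Classes}
We specify a branch by describing, in each round $n$, some play $x_n\in U_n$.
To save space, a description can reuse a prefix and a suffix of earlier ones.
Suppose that the rounds $i<n$ have described plays $x_i$ using intervals $I_i$.
A \emph{description} in round $n$ consists of
\begin{itemize}
\item an interval $[l,r)$ that contains $n$, labeled by a word $w$ over $\Gamma$;
\item if $l>0$, a pointer to a round $i<n$ with $l-1\in I_i$;
\item if $r<\infty$, a pointer to a round $j<n$ with $r\in I_j$.
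\end{itemize}
It describes the play $x_i[0,l)\cdot w\cdot x_j[r,\infty)$, where absent parts are empty.
Every play has a description, with interval $[0,\infty)$.

Consider the intervals of all descriptions of members of a class $U$ of $\approx_n$.
The \emph{span} of $U$ is the one with the least $r$ and, subject to this, the greatest $l$.
It depends on the earlier descriptions.
A \emph{tight description of $U$} describes a member of $U$ and has the span of $U$ as its interval.

\begin{lemma}\label{lem:load}
Let $U_0\supseteq\cdots\supseteq U_N$ be classes at the levels $0,\ldots,N$, and let each round $n\le N$ give a tight description of $U_n$.
Then every cell lies in at most $K_0:=2^{|Q|+1}+1$ of the intervals.
\end{lemma}
\begin{proof}
Write $I_n=[l_n,r_n)$, fix a cell $p$, and put $z=x_N$.
As $z$ belongs to every $U_n$, we have $y\in U_n$ iff $\calN$ accepts $(y,z,0^n10^\omega)$.

For each $n>p$ with $p\in I_n$, consider the set of states that $\calN$ reaches on the first $p+1$ letters of $(x_n,z,0^\omega)$.
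Suppose that two such rounds $i<n$ give the same set.
Then $x_i[0,p+1)\cdot x_n[p+1,\infty)$ belongs to $U_n$, because $x_n$ does.
Since $p\in I_i$, this play has a description with interval $[p+1,r_n)$.
This contradicts tightness, so there are at most $2^{|Q|}$ such rounds.

For each $n<p$ with $p\in I_n$, consider the set of states from which $\calN$ accepts the suffix of $(x_n,z,0^\omega)$ that starts at $p$.
If two such rounds $i<n$ give the same set, then $x_n[0,p)\cdot x_i[p,\infty)$ belongs to $U_n$.
It has a description with interval $[l_n,p)$, which again contradicts tightness.
The only remaining round is $n=p$.
\end{proof}

Along a branch, tight descriptions are therefore writes of capacity $K_0$ over a finite alphabet.
We store a pointer in the first or last letter of the write, as an index into the list of the adjacent cell.

The relation $x=x_n$, between a play $x$ and a position $n$, is MSO-definable on the resulting tape.
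Indeed, let the right neighbor of an entry be the next entry of the same write or, at the end of the write, the entry named by the pointer.
Define left neighbors symmetrically.
Then $x_n$ is spelled by starting at the entry of round $n$ in cell $n$, and following left neighbors to the left and right neighbors to the right.
It follows that spans and tightness are MSO-definable too.

\paragraph{Translating Formulas}
An \emph{annotation} assigns to each class in the information tree a tight description, relative to the descriptions of its ancestors.
Annotations exist, as we can choose them level by level.
For each LTL formula $\psi$ in $\varphi$, the property
\[
\forall x.\ (\forall n.\ x\approx_n x_n)\to x\models\psi
\]
is MSO-definable on the tape of an annotated branch.
Let $\chi_\psi$ be the priority function that Lemma~\ref{lem:snap} provides for it.

An annotation turns the information tree into a tree with labels from a finite set.
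A node at level $n$ is labeled with the values $\chi_\psi(\sigma_{n+1})$, where $\sigma_{n+1}$ is the snapshot produced by the descriptions on the path to that node.
If $n\ge1$, it is also labeled with the agents' actions in step $n-1$, which are well defined by (P).
The root has a special label.

\begin{lemma}\label{lem:mso}
We can construct an MSO sentence over labeled trees that, for every annotation, holds in the labeled information tree iff $(\calG,\approx)\models\varphi$.
\end{lemma}
\begin{proof}
A strategy assigns an action to each node other than the root, so strategy quantifiers become set quantifiers.
We keep track of bindings syntactically.
Call a branch \emph{consistent} if, for every $n$ and every bound agent, the agent's action in the label at level $n+1$ is the one that its strategy assigns to the node at level $n$.
A play is an outcome iff it lies on a consistent branch.
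All plays on a branch satisfy $\psi$ iff the values of $\chi_\psi$ along it are accepting.
So $\All\psi$ says that these values are accepting on every consistent branch, which MSO can express.
\end{proof}

\paragraph{Tree Automata}
We use nondeterministic parity automata on unordered trees.
For a state and a label, such an automaton has finitely many transitions $(q_1,\ldots,q_t;B)$, where the $q_j$ are states and $B$ is a set of states.
An assignment of states to the children of a node \emph{satisfies} this transition if $t$ distinct children receive $q_1,\ldots,q_t$ and all other children receive states in $B$.
A run assigns the initial state to the root and satisfies a transition at each node.
It is accepting if the priorities of the states are accepting on every infinite branch.

\begin{proposition}[\cite{Wal02,JW96}]\label{prop:wal}
Every MSO sentence over labeled unordered trees, with no bound on the cardinality of the branching, can be effectively translated into an equivalent automaton of this kind.
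\end{proposition}

Let $\calB$ be such an automaton for the sentence of Lemma~\ref{lem:mso}.
Its transitions can be checked by counting children.

\begin{lemma}\label{lem:hall}
Let $X$ be a set of children, and let $Y_q\subseteq X$ for each state $q$.
Some assignment that gives state $q$ only to members of $Y_q$ satisfies $(q_1,\ldots,q_t;B)$ iff, for every $J\subseteq\{1,\ldots,t\}$,
\begin{itemize}
\item[(i)] at least $|J|$ children lie in $\bigcup_{j\in J}Y_{q_j}$, and
\item[(ii)] at most $|J|$ children lie outside $\bigcup_{q\in B}Y_q\cup\bigcup_{j\notin J}Y_{q_j}$.
\end{itemize}
\end{lemma}
\begin{proof}
Connect each index $j$ to the members of $Y_{q_j}$, and put $X'=X\setminus\bigcup_{q\in B}Y_q$.
The assignment exists iff some matching covers all indices and all of $X'$.
Condition (i) is Hall's condition for the indices.
Condition (ii) is Hall's condition for $X'$, and implies $|X'|\le t$.
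By the Mendelsohn--Dulmage theorem \cite{MD58}, if a set of vertices on each side of a bipartite graph is covered by some matching, then one matching covers both sets.
\end{proof}

\paragraph{Offering Children}
To prove that there are $k$ children of some kind, a player could describe $k$ of them and let the opponent select one.
However, Lemma~\ref{lem:load} does not bound the descriptions that are not selected.
We therefore let the players agree on the span first.
An \emph{offer of $k\ge1$ children} in round $n$ has three phases.
\begin{enumerate}
\item The offerer marks an interval $[n,r)$, longer than any previous mark in this phase, and names a number $1\le k'\le k$.
The selector may accept, which fixes $r$ and sets $k:=k'$.
If $k'<k$, the selector may instead reject, which sets $k:=k-k'$ and repeats this step.
\item In the same way, the players fix $l$ by marking intervals $[l,n+1)$.
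\item The offerer writes tight descriptions of $k$ distinct children of the current node, all with span $[l,r)$.
The selector picks one of these children.
\end{enumerate}
Marks are writes, and finite choices are writes to cell $n$ alone.
An offer takes $\mathcal{O}(k)$ turns, and \emph{all its writes lie within the span of the selected child}.
A player who cannot carry out a step breaks the rules.
When we say that a player \emph{forces} a result, we also allow that the opponent is the first to break a rule.

\begin{lemma}\label{lem:offer}
Let $Y$ be a set of children.
If $|Y|\ge k$, the offerer can force the selected child into $Y$.
Otherwise, the selector can force it outside $Y$.
\end{lemma}
\begin{proof}
In the first case, the offerer fixes $k$ members of $Y$.
In each step, the offerer marks the nearest endpoint of the spans of the remaining ones, and names the number of those that have this endpoint.

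In the second case, call a child \emph{eligible} if its span extends beyond all rejected marks and agrees with all accepted ones.
The selector maintains that fewer than $k$ members of $Y$ are eligible, for the current $k$.
If fewer than $k'$ of them have the marked endpoint, the selector accepts.
Otherwise $k'<k$, fewer than $k-k'$ of them extend beyond the mark, and the selector rejects.
In the last phase, one of the $k$ children is thus outside $Y$.
\end{proof}

\paragraph{The Translation}
Our writing game has a trivial parameter.
It maintains a node of the information tree and a state of $\calB$, starting with the root and the initial state.
A round follows these rules, with passes in all unused turns.
\begin{enumerate}
\item Eve picks a transition $(q_1,\ldots,q_t;B)$ for the current state and the label of the current node.
\item Adam picks $J\subseteq\{1,\ldots,t\}$ and one of two tests.
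In test (i), which requires $J\neq\emptyset$, Eve offers $|J|$ children, and we put $P=\{q_j\mid j\in J\}$.
In test (ii), Adam offers $|J|+1$ children, and we put $P=B\cup\{q_j\mid j\notin J\}$.
\item Eve writes a tight description of the selected child, which we call \emph{official}, and picks a state in $P$.
This child and this state become current.
\end{enumerate}
Pointers, spans, and labels always refer to the official descriptions of earlier rounds.
If no rule is broken, Eve wins iff the priorities of the chosen states are accepting.
All of this is MSO-definable on the tape.

A round needs at most some fixed number $T$ of turns.
All writes of a completed round lie within its official interval.
By Lemma~\ref{lem:load}, completed rounds put at most $TK_0$ entries into any cell, and the current round adds at most $T$.
We choose capacity $T(K_0+1)$, which therefore never blocks a move before a rule is broken.

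\begin{theorem}\label{thm:enc1}
Eve wins this writing game iff $(\calG,\approx)\models\varphi$.
\end{theorem}
\begin{proof}
The result of a round is a pair of an official description and a state.
Let $Z$ be a set of possible results.
Let $Y_q$ be the set of children that have a tight description $w$ with $(w,q)\in Z$.
By Lemma~\ref{lem:offer}, Eve can force a result in $Z$ after a given test iff the corresponding condition of Lemma~\ref{lem:hall} holds.
Hence Eve can force a result in $Z$ iff
\begin{itemize}
\item[($*$)] one can choose, for each child, a pair in $Z$ that describes it, so that the chosen states satisfy a transition.
\end{itemize}

Suppose that $(\calG,\approx)\models\varphi$.
Fix an annotation and an accepting run of $\calB$ on the labeled tree.
In each round, let $Z$ consist of the descriptions and states that they assign to the children of the current node.
Then ($*$) holds, so Eve can force the game to follow a branch of the run, and she wins.

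Conversely, fix a winning strategy of Eve.
We build an annotation and a run level by level, and keep for each node a history of the game that follows this strategy.
At a node, let $Z$ be the set of results that the strategy allows in the next round.
Eve forces $Z$, so ($*$) gives a description and a state for each child.
For each child, we extend the history by a round with that result.
Every branch now corresponds to an infinite game that follows the strategy and in which no rule is broken.
So the run is accepting, and $\varphi$ holds by Lemma~\ref{lem:mso}.
\end{proof}

\section{Encoding Writing Games Into MSO}\label{sec:enc2}

We now show that the set of parameters on which Eve wins a writing game is MSO-definable.
A writing game is \emph{forward} if every write in round $n$ must start at cell $n$.
We first reduce to forward games, and then solve these by induction on the capacity.

\paragraph{Eliminating Writes to the Past}
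The \emph{backward part} of a write in round $n$ is its restriction to the cells below $n$.
For a finite sequence $\sigma$ of cells, a \emph{revision} of $\sigma$ is the result of adding a nonempty backward part within the capacity.
That is, we append an entry to each cell of a nonempty suffix of $\sigma$, and flag the leftmost of these entries as first.

\begin{lemma}\label{lem:past}
For every writing game, we can construct a forward game that Eve wins on the same parameters.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:snap} to the winning condition.
Let $\delta$ be the transition function of the resulting automaton, and let $\delta(\sigma)$ be its state after $\sigma$.
Define the \emph{type} of $\sigma$ by
\[
\tp(\sigma):=\big(\delta(\sigma),\ \{\tp(\sigma')\mid\sigma'\text{ is a revision of }\sigma\}\big).
\]
We call the members of the second component its \emph{successors}.
Every revision adds an entry to the last cell.
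So types have nesting depth at most $K$ and belong to a computable finite set.

For a type $\tau=(q,N)$ and a cell content $c$, define $\step(\tau,c):=(\delta(q,c),N')$ by downward induction on the number of entries in $c$.
If $c$ is full, then $N'=\emptyset$.
Otherwise,
\[
N':=\{\step(\tau,c\,\dot a)\mid a\in\Sigma\}\cup\{\step(\tau',c\,a)\mid a\in\Sigma,\ \tau'\in N\},
\]
where $c\,a$ appends an unflagged entry and $c\,\dot a$ appends one that is flagged as first.
A revision of $\sigma c$ either touches only $c$ or also revises $\sigma$.
The same induction therefore gives $\tp(\sigma c)=\step(\tp(\sigma),c)$.

In the forward game, we keep only the type of the cells below $n$.
Instead of making a backward part, a player names a successor of the current type, in the letter written to cell $n$.
This successor becomes current, and naming any other type breaks the rules.
After round $n$, we apply $\step$ to the content of cell $n$, where we erase the named types and remove the first-flag from the entries that carried them.
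A finite automaton computes this sequence of types from the forward tape.
Eve wins if the priorities output by their first components are accepting.

Strategies transfer in both directions, move by move.
A backward part is replaced by the type of the revision that it produces, and a named successor is replaced by some backward part that produces it.
The cells from $n$ on have equally many entries in both games, so the replaced moves respect the capacity.
At the start of round $n$, the current type is $\tp(\sigma_n)$.
By Lemma~\ref{lem:snap}, the winner is the same.
\end{proof}

\paragraph{Epochs}
Fix a forward game of capacity $K\ge1$ and a parameter $u$.
Let $\calP$ be a DPA for the winning condition, with priorities $0,\ldots,d$.
Cell $m$ is final after round $m$, so we can run $\calP$ during the game.
The situation at the start of round $m$ is a \emph{configuration} $(m,q,\bar w)$.
Here $q$ is the state of $\calP$ after the cells below $m$, and $\bar w$ lists the remaining parts of the earlier writes that reach cell $m$.
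These are at most $K$ nonempty, finite or infinite words.

The \emph{epoch} that starts at this configuration is defined as follows.
First, round $m$ is played.
Then let $e\le\infty$ be the least value above $m$ such that all writes so far lie below $e$.
The epoch continues with the rounds $n$ with $m<n<e$, which we call its \emph{rest}.
If the rest is nonempty, one of the writes so far covers all of $[m,e)$.
This has two consequences.
\begin{itemize}
\item[(a)] The rest of the epoch adds at most $K-1$ entries to each cell of the epoch.
\item[(b)] If $e<\infty$, at most $K-1$ writes extend beyond cell $e-1$, and all are made in the rest of the epoch.
We call their parts from cell $e$ on \emph{overhangs}.
The capacity of the cells from $e$ on never restricts them.
\end{itemize}

The \emph{result} of a finite epoch is the pair $(p,c)$ of the highest priority that $\calP$ sees on its cells and the next configuration.
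For a set $Y$ of such pairs, let $\Pre(Y)$ be the set of configurations from which Eve can ensure that either the epoch is infinite and she wins, or it is finite with a result in $Y$.

Consider the parity game in which Eve, at $c$, picks $Y$ with $c\in\Pre(Y)$, and Adam picks $(p,c')\in Y$, which emits $p$ and leads to $c'$.
A player who cannot move loses.
Eve wins this game from $c$ iff she wins the writing game from $c$.
In one direction, she concatenates her strategies for the epochs.
In the other, she picks the set of results that her strategy allows, and continues from a history that produces Adam's choice.
By the fixpoint characterization of parity games on arbitrary arenas \cite{EJ91,Wal02}, her winning configurations are
\begin{equation}\label{eq:win}
\Win=\theta_dY_d.\cdots\theta_0Y_0.\ \Pre\Big(\bigcup_{p}\{p\}\times Y_p\Big),
\end{equation}
where $\theta_p$ is the greatest fixpoint for even $p$ and the least fixpoint for odd $p$.

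Configurations contain words, so MSO cannot quantify over the sets $Y_p$.
We will move the fixpoints to sets of positions.

\paragraph{Contracts}
A \emph{contract} of depth $k$ is a pair $C=(R,N)$.
Here $R$ is a set of pairs of a priority and a state of $\calP$, and $N$ is a set of contracts of depth $k-1$, its \emph{successors}.
At depth $0$, we require $N=\emptyset$.
Let $\mathcal{C}$ be the finite set of contracts of depth $K-1$.

Let $\bar v$ be a list of $K-1-k$ words.
We say that $C$ \emph{holds for $Y$ at $(e,\bar v)$} if $(p,(e,q,\bar v))\in Y$ for all $(p,q)\in R$ and, when $k>0$,
\begin{itemize}
\item for every $v\in\Sigma^+\cup\Sigma^\omega$, some successor holds for $Y$ at $(e,\bar v\,v)$, and
\item every successor holds for $Y$ at $(e,\bar v\,v)$ for some $v\in\Sigma^+\cup\Sigma^\omega$.
\end{itemize}
Here $\bar v\,v$ appends $v$ to the list.
Let $G(Y)\subseteq\nat\times\mathcal{C}$ be the set of all $(e,C)$ such that $C$ holds for $Y$ at $e$ and the empty list.

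For a finite epoch and $C\in\mathcal{C}$, the \emph{truncated game} plays the rest of the epoch on the cells below $e$.
It maintains a contract, initially $C$.
Instead of writing an overhang, a player names a successor of the current contract, which becomes current.
The entry of that write in cell $e-1$ is then not treated as last.
By (b), this happens at most $K-1$ times.
Eve wins if the highest priority of the epoch and the state of $\calP$ at its end form a pair in the first component of the final contract.

For $Z\subseteq\nat\times\mathcal{C}$, let $F(Z)$ be the set of configurations from which Eve can play the first round of the epoch so that
\begin{itemize}
\item either $e=\infty$ and she wins the rest of the epoch,
\item or $e<\infty$ and she wins the truncated game for some $C$ with $(e,C)\in Z$.
\end{itemize}
Both $F$ and $G$ are monotone.

\begin{lemma}\label{lem:factor}
$\Pre(Y)=F(G(Y))$ for all $Y$.
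\end{lemma}
\begin{proof}
Fix the situation after the first round of the epoch.
If $e=\infty$, both sides ask for the same.
Let $e<\infty$.

Suppose that $(e,C)\in G(Y)$ and that Eve wins the truncated game for $C$.
In the real game, she simulates her strategy and maintains that the current contract holds at $(e,\bar v)$, where $\bar v$ lists the overhangs so far.
If Adam writes an overhang $v$, she treats it as naming a successor that holds at $(e,\bar v\,v)$.
If her strategy names a successor, she writes an overhang at which it holds.
Since the final contract holds, the result is in $Y$.

Conversely, suppose that Eve can force a result in $Y$.
For $|\bar v|\le K-1$, define the contract
\[
C(\bar v):=\Big(\big\{(p,q)\mid(p,(e,q,\bar v))\in Y\big\},\ \big\{C(\bar v\,v)\mid v\in\Sigma^+\cup\Sigma^\omega\big\}\Big),
\]
with no successors if $|\bar v|=K-1$.
It holds for $Y$ at $(e,\bar v)$.
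Eve plays the truncated game for the contract of the empty list.
She simulates her real strategy and maintains that the current contract is $C(\bar v)$.
If Adam names a successor, she treats it as an overhang $v$ for which this successor is $C(\bar v\,v)$.
If her strategy writes an overhang $v$, she names $C(\bar v\,v)$.
The simulated result is in $Y$, so she wins.
\end{proof}

\paragraph{The Translation}
We can now define the winner in MSO.

\begin{theorem}\label{thm:enc2}
For every writing game, the set of parameters on which Eve wins is effectively $\omega$-regular.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:past}, it suffices to treat forward games.
We use induction on $K$, for all alphabets and winning conditions at once.
If $K=0$, nobody can write, and the parameter determines the tape.

Let $K\ge1$.
A configuration is coded by a fixed tuple of monadic variables, and so is a set $Z\subseteq\nat\times\mathcal{C}$.
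Consider an extended parameter that records $u$, a configuration, the first round of its epoch, and a contract.
By (a), both the rest of an infinite epoch and the truncated game are forward games of capacity $K-1$ on this parameter.
Successors are named in the letters written to cell $e-1$.
The rules forbid writing outside the rest of the epoch, exceeding capacity $K$ together with the recorded writes, and naming a contract that is not a successor.
If no rule is broken, the winner is determined by running $\calP$ on the combined entries.
By induction, the extended parameters on which Eve wins these two games are MSO-definable.

The first round of an epoch is expressed by $T$ alternating quantifiers over moves.
Thus $c\in F(Z)$ is an MSO formula in $u$, $c$, and $Z$.
Whether a contract holds for $Y$ is expressed by finitely many quantifiers over words and membership tests in $Y$.
Hence
\[
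H(Z_0,\ldots,Z_d):=G\Big(\bigcup_p\{p\}\times F(Z_p)\Big)
\]
is a monotone, MSO-definable operator on subsets of $\nat\times\mathcal{C}$.

For a monotone map $M$, the rolling rule states that $\theta Y.\,F(M(Y))=F(\theta Z.\,M(F(Z)))$, for least and for greatest fixpoints.
It holds because $F$ and $M$ restrict to mutually inverse monotone maps between the fixpoints of $M\circ F$ and those of $F\circ M$.
We substitute Lemma~\ref{lem:factor} into \eqref{eq:win} and apply this rule $d+1$ times, from the inside out.
This gives
\[
\Win=F\big(\theta_dZ_d.\cdots\theta_0Z_0.\ H(Z_0,\ldots,Z_d)\big).
\]
A least fixpoint is the intersection of all sets that contain their image, and a greatest fixpoint is the union of all sets contained in their image.
MSO can express both for subsets of $\nat\times\mathcal{C}$.
So we obtain an MSO formula in $u$ which says that the initial configuration belongs to $\Win$.
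\end{proof}

Theorems~\ref{thm:enc1} and~\ref{thm:enc2} together prove Theorem~\ref{thm:main}.

\paragraph{Encoding Size}
The capacity in Section~\ref{sec:enc1} is exponential in $|Q|$ and linear in the largest $t$ among the transitions of $\calB$.
The numbers of types and contracts are towers of exponentials whose height grows with the capacity, so the procedure is non-elementary.
For comparison, synthesizing a single strategy without lookahead is already $(k+1)$-EXPTIME-complete when the histories of $k$ hidden observers can be disclosed \cite{BDS23}.
We do not claim that our procedure is optimal.

\section{Consequences and Limits}\label{sec:limits}

\paragraph{A Decidable Class of HyperSL Instances}
The translation of \SLI{} into HyperSL in \cite{BF25} guards each strategy quantifier by a constraint.
For every agent $i\ge1$, any two paths on which $i$ plays the strategy must satisfy
\[
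\big(\mathsf{X}\,\mathit{same}_i\big)\ \mathsf{W}\ \neg\iota .
\]
Here $\mathit{same}_i$ says that $i$ took the same last action on both paths, and $\iota$ says that the two current states have the same observation.
We now allow \emph{any} past-time LTL formula $\iota$ over the two paths.
This stays within HyperSL, as past operators can be eliminated from the whole constraint \cite{GPSS80}.
Let $\varphi^\iota$ be this translation of an \SLR{} sentence $\varphi$, where each $\All\psi$ quantifies universally over fresh, unguarded strategies for the environment and the unbound agents.
Put $x\approx^\iota_n y$ if $\iota$ holds at the positions $0,\ldots,n$ of the paths induced by $x$ and $y$.
Perfect recall is then automatic.

\begin{corollary}\label{cor:hypersl}
Suppose that the labels of $\calG$ record the last profile, and that $\approx^\iota$ satisfies (E) and (P).
Then $\calG$ satisfies the HyperSL formula $\varphi^\iota$ iff $(\calG,\approx^\iota)\models\varphi$.
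Model checking is therefore decidable for these instances.
\end{corollary}

The proof is in Appendix~\ref{app:hypersl}.
These formulas use each guarded strategy on several paths, so they lie outside the syntax of the decidable fragment HyperSL[SPE] of \cite{BF24}.

\paragraph{Limits}
With state-based observations, \SLI{} stays decidable for several observations, as long as inner quantifiers observe at least as much as outer ones \cite{BMMRV21}.
The last item below shows that this fails for information hyperproperties.

\begin{theorem}\label{thm:limits}
Each of the following changes makes model checking undecidable, even without lookahead:
\begin{enumerate}
\item weakening (E) to reflexivity and symmetry;
\item dropping (R);
\item dropping (P);
\item allowing one innermost quantifier over perfect-information strategies, i.e., over all $h$ such that $h_n(x)$ depends only on $x[0,n)$.
\end{enumerate}
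\end{theorem}

The proof is in Appendix~\ref{app:limits}.

\section{Related Work}

Strategic logics with state-based observations are decidable for a shared observation \cite{LMS15}, for hierarchical observations \cite{BMMRV21}, and for systems in which all actions are broadcast \cite{BLMR17}.
Theorem~\ref{thm:main} is incomparable with these results.
It needs shared information and public actions of the agents, but allows far more general information about the environment.

Strategies constrained by automaton-definable relations on finite histories are studied by Bozzelli, Maubert, and Pinchinat \cite{BMP15} and by Berwanger and Doyen \cite{BD20}.
Closest to our work, Berwanger, Doyen, and Soullard \cite{BDS23} solve synthesis for full-information protocols with one active player and a visible objective.
Their nested subset construction is a precursor of the types in Lemma~\ref{lem:past}.
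Doyen and Soullard \cite{DS24} study games that admit such a finite abstraction.
These works concern one strategy and relations without lookahead, whose information trees are finitely branching.

Lookahead is studied in delay games \cite{HKT12,KZ16}, where a player sees a finite prefix of the opponent's moves in full.
Prophecy variables \cite{BF22} reveal boundedly many regular properties of the future in each step.
Our contracts are related to the block summaries used for delay games, and to the claims in Walukiewicz's reduction for pushdown games \cite{Wal01}.

The principle that bounded use of each cell implies regularity goes back to Hennie \cite{Hennie65}.
Colcombet, Lhote, and Ohlmann \cite{CLO26} translate MSO set interpretations of finite words into branching bounded-visit machines, and apply a regularity theorem of Dartois, Nguyen, and Peyrat.
Our proof has a similar two-step shape.
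Its bound comes from perfect recall, and its second step must handle infinite tapes, infinite writes, and parity conditions.

\section{Conclusion}

We have shown that any $\omega$-regular equivalence with perfect recall can serve as the shared information in a decidable strategy logic, as long as it shows the agents' actions and no state formulas are nested in path formulas.
The information may concern both the past and the infinite future.
Two questions remain open.
One is the exact complexity.
The other, raised by Example~\ref{ex:hats}, is whether one can decide the existence of winning strategies that are Borel or definable by automata.

\appendix

\section{Proof of Corollary~\ref{cor:hypersl}}\label{app:hypersl}

Since profiles are recorded, we may view a HyperSL strategy as a function $g:\Gamma^*\to\moves$.
The relation $\approx^\iota$ has no lookahead.
So every strategy in the sense of Definition~\ref{def:info} is such a function, and it satisfies the constraint.

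Conversely, let $g$ satisfy the constraint.
Call a class at level $n$ \emph{$i$-compatible} if agent $i$ follows $g$ for the first $n$ steps of some play in it.
We claim that $i$ then does so in every play of the class, and that $g(x[0,n))$ is constant on the class.
This is trivial for $n=0$.
For $n+1$, the first statement follows from the induction hypothesis, (R), and (P).
Any two prefixes of length $n+1$ from the class thus extend to plays on which $i$ always follows $g$, and the constraint gives the second statement.

Let $f$ agree with $g$ on all classes that are compatible for some agent, and let it be constant elsewhere.
Then $f$ is a strategy in the sense of Definition~\ref{def:info}.
By induction on the steps, an agent follows $f$ on a play iff it follows $g$.
Formulas depend on a strategy only through these sets of plays, so both kinds of quantifiers give the same truth values.
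Finally, the unguarded strategies in the translation of $\All\psi$ generate exactly the outcomes of the current binding.
\qed

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

Fix a deterministic Turing machine, and write its configurations as words padded with blanks.
Let $v\vdash w$ if $w$ is the successor of $v$ and has the same length.
Halting configurations have no successor.
A \emph{separator} is a map $g$ from words to $\{0,1\}$ that is $1$ on the initial configurations with blank tape, is $0$ on halting configurations, and satisfies $g(v)=g(w)$ whenever $v\vdash w$.
If the machine halts on the blank tape, there is no separator.
Otherwise, we get one by putting $g(v)=0$ iff the $\vdash$-path from $v$ reaches a halting configuration.
So the existence of a separator is undecidable.

We use a CGS with two agents that records the last profile.
The actions are $\#$ and all pairs of configuration letters, two of which also serve as $0$ and $1$.
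Suppose that the environment first plays $\#$ in step $m$.
Its earlier actions spell a pair $(v,w)$ of words.
Its action in step $m+1$ selects the first word, $z=v$, if it is $0$, and the second word, $z=w$, otherwise.
The \emph{answer} is the action of agent $1$ in step $m+2$.

Let $x\approx_n y$ if the two plays agree on the agents' actions before step $n$, on whether $m<n$, on $m$ if $m<n$, and on $z$ if $m+1<n$.
This is an information hyperproperty without lookahead.
Call a play \emph{marked} if agent $2$ plays $0$ up to step $m$ and plays $1$ in step $m+1$.
We use three properties, all of which hold if the environment never plays $\#$.
\begin{itemize}
\item $\psi_0$: agent $1$ plays $0$ up to step $m+1$, the answer is $1$ if $z$ is initial, and it is not $1$ if $z$ is halting.
\item $\psi_1$: if the play is marked, $v\vdash w$, and the first word is selected, then the answer is $1$.
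\item $\psi_2$: the same, with the second word selected.
\end{itemize}
As $\vdash$ can be checked locally, these are expressible in LTL.
Put
\[
\varphi:=\exists f.\,\forall h.\,\bind{1}{f}\bind{2}{h}\big(\All\psi_0\land(\All\psi_1\leftrightarrow\All\psi_2)\big).
\]

\paragraph{Items 2--4}
For item 2, we let $\approx_{m+1}$ also reveal $(v,w)$, which is forgotten in the next step.
For item 3, we remove the actions of agent $2$ from $\approx$, and instead call a play marked if agent $2$ takes the same actions as the environment up to step $m$.
For item 4, we let $h$ have perfect information.
In each case, the following facts hold for every $f$ that plays $0$ up to step $m+1$.
\begin{itemize}
\item On marked outcomes, the answer is a function of $z$ that does not depend on $h$.
\item For every $h$, whether an outcome is marked depends only on $(v,w)$.
\item For every pair $(v,w)$, some $h$ marks exactly the outcomes with this pair.
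For item 3, this $h$ blindly plays the pair followed by $\#$.
\end{itemize}
Suppose that $f$ witnesses $\varphi$, and let $g(z)=1$ iff its answer on marked outcomes is $1$.
Then $\psi_0$ gives the required values on initial and halting configurations.
For $v\vdash w$, the strategy $h$ that marks only $(v,w)$ gives $g(v)=g(w)$.
So $g$ is a separator.

Conversely, given a separator $g$, let $f$ answer $g(z)$ and play $0$ in all other steps.
Then $\All\psi_0$ holds.
For every $h$, both $\All\psi_1$ and $\All\psi_2$ say that $g(v)=g(w)=1$ for all marked pairs with $v\vdash w$.
So $\varphi$ holds.

\paragraph{Item 1}
In the definition of $\approx$, we require only that the two selected words are equal or related by $\vdash$ in either direction.
The resulting relations are reflexive and symmetric, and satisfy (R) and (P).
Consider the sentence $\exists f.\,\bind{1}{f}\bind{2}{f}\All\psi_0$.
The answer of a witness is a function of $z$ that is invariant under $\vdash$, so it yields a separator.
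Conversely, a separator yields a witness as above.
\qed

\end{document}
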